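\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{result}{Result}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Bidirectional PageRank Hashing:\\ From Estimates to Consistent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
One random walk gives a sample from the Personalized PageRank (PPR) vector of a node, but nodes with similar vectors get unrelated samples. We ask what it costs to draw a \emph{consistent} sample, namely the weighted min-hash of the PPR vector. On every undirected graph with $m$ edges, and for every source, we find the exact min-hash with high probability using $\tO(\sqrt{m/\alpha})$ expected queries and no preprocessing, where $\alpha$ is the teleport probability. For a sketch of $k$ hashes, each allowed to be wrong with probability $\epsilon$, we show that the query complexity on undirected multigraphs is $\min\{m,\sqrt{k\min\{k,1/\epsilon\}\,m/\alpha}\}$ up to logarithmic factors. For constant $\alpha$ the same bound holds on directed graphs, where estimating a single prescribed entry can take linear time.
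\end{abstract}

\section{Introduction}

Personalized PageRank~\cite{page} describes a node $s$ by a probability distribution $\pi_s$ over the whole graph. Given a teleport probability $\alpha$ and the random-walk matrix $W$, this distribution solves
\[ \pi_s=\alpha e_s+(1-\alpha)\pi_sW. \]
Equivalently, it is the law of the endpoint of a walk from $s$ that stops before each step with probability $\alpha$. Every walk in this paper is of this kind.

The vector $\pi_s$ is usually too large to store or compare. A standard remedy is to replace a distribution by a few \emph{min-hashes}. A shared random seed assigns independent $\mathrm{Exp}(1)$ \emph{clocks} $C_i[t]$ to every coordinate $i\in[k]$ and node $t$, and the sketch of $s$ is
\begin{equation}\label{eq:hash}
h_i(s)=\arg\max_t\frac{\pi_s[t]}{C_i[t]},\qquad i=1,\dots,k.
\end{equation}
These are $k$ independent samples from $\pi_s$. They are also consistent: if $\pi_s$ and $\pi_{s'}$ are at total variation distance $\Delta$, then $h_i(s)=h_i(s')$ with probability at least $(1-\Delta)/(1+\Delta)$~\cite{mj,as}, and no rule can guarantee more for general distributions~\cite{bavarian}. Sketches computed separately, even on different snapshots of a graph, can therefore be compared directly or used as keys in a similarity index.

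In this work we ask: \emph{can the min-hash of a PPR vector be computed without computing the vector?} There are two obstacles. First, \eqref{eq:hash} is a maximum over all $n$ nodes, and when $\pi_s$ is spread out the winner has PPR about $1/n$. Local push and Monte Carlo need linear time to resolve entries this small. Second, a maximizer is a discrete object, which no fixed accuracy determines.

Our starting point is the \texttt{Undirected-BiPPR} estimator of Lofgren, Banerjee and Goel~\cite{lbg}. For constant $\alpha$, it estimates an entry $\pi_s[t]\ge\delta$ to relative error $\gamma$ in time $\tO(\sqrt{d_t/\delta}/\gamma)$, where $d_t$ is the degree of $t$. Two of its features address the two obstacles. Its forward phase does not depend on $t$, so many targets can share it. Also, its cost grows as $1/\gamma$, while accuracy $\gamma$ turns out to be needed only with probability $O(\gamma)$.

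\subsection{Our Contribution}

Throughout, we write
\[ b=\min\{k,1/\epsilon\}, \]
and $\tO$ hides factors polylogarithmic in $nk/\epsilon$. Probabilities and expectations are over the seed and the algorithm's coins; the graph and the source are worst-case.

\begin{result}[See Theorems \ref{thm:acc} and \ref{thm:time} in Section \ref{sec:algo}]
For any undirected graph and source $s$, the \texttt{BiPPR-Hash} algorithm returns $\hat h_1,\dots,\hat h_k$ with $\PP[\hat h_i\ne h_i(s)]\le\epsilon$ for every $i$. It makes $\tO(\min\{m,\sqrt{kbm/\alpha}\})$ queries in expectation.
\end{result}

In particular, one hash is found exactly, with probability $1-1/\mathrm{poly}(n)$, in $\tO(\sqrt{m/\alpha})$ queries. This is also the query bound for estimating \emph{one} given entry at the significance threshold $\delta=d_t/m$ of~\cite{lbg}; see~\cite{cwy}. A sketch of length $k$ costs $\sqrt k$ times as much if a small constant fraction of it may be wrong, and $k$ times as much if it must be exact. Both rates are optimal.

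\begin{result}[See Theorems \ref{thm:lb} and \ref{thm:lb2} in Section \ref{sec:lb}]
For $\alpha\le1/2$, $\epsilon\le1/2000$ and $m\ge48/\alpha$, the task requires $\Omega(\min\{m,\sqrt{kbm/\alpha}\})$ queries. This remains true if \eqref{eq:hash} is replaced by any other rule that turns a distribution and a seed into a sample.
\end{result}

The factor $b$ in the lower bound uses parallel edges; the bound without it holds on simple graphs.

Finally, the hash itself converts average-case guarantees to worst-case ones, because the seed chooses at random which targets need precise estimates. This lets us dispense with reversibility, at some cost in $\alpha$.

\begin{result}[See Theorem \ref{thm:dir} in Section \ref{sec:dir}]
On any directed graph and for any source, the same accuracy is achieved in expected time $\tO(k+\sqrt{kbm}/\alpha)$.
\end{result}

\subsection{Existing Approaches to Sampling and Sketching PageRank}

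We know of no earlier worst-case sublinear algorithm for \eqref{eq:hash}, even with $k=1$. The related work falls into three groups.

\smallskip\noindent\textbf{Consistent Sampling}: Min-hashing goes back to Broder~\cite{broder}, with weighted versions in~\cite{mmt,mj}; we use that of Moulton and Jiang~\cite{mj}. Formula \eqref{eq:hash} is also known as the Gumbel-max trick, and we borrow two ideas from that literature. Mussmann et al.~\cite{mle} restrict attention to items that have either a large weight or an extreme perturbation. Chen and Ghahramani~\cite{cg} find the maximizer by refining noisy estimates until a leader emerges. Our work lies in showing that the PPR estimates these ideas call for have small total cost, and that this cost is optimal.

\smallskip\noindent\textbf{Graph Sketches}: Sarl\'os et al.~\cite{sarlos} sketch all PPR vectors, and NodeSketch~\cite{nodesketch} applies consistent sampling recursively to neighborhoods. Both process the entire graph. InstantEmbedding~\cite{instant} is local, but hashes a truncated vector obtained by local push, and so misses mass spread over small entries.

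\smallskip\noindent\textbf{Bidirectional Estimators}: The single-pair problem on undirected graphs is now well understood. Bertram and Jensen~\cite{bj} give tight bounds for constant $\alpha$, and Cui, Wei and Yang~\cite{cwy} determine the query complexity for all $\alpha\le1/2$. As in~\cite{cwy}, we use the fact that the number of queries made by local push does not depend on $\alpha$. On directed graphs, \texttt{Bidirectional-PPR}~\cite{bippr} is fast for an average target, but a worst-case pair needs $\Omega(\min\{m,1/\delta\})$ queries~\cite{bjtwy}. Running any of these estimators on each node in turn costs $\Omega(n)$.

\section{PageRank Hashing in Undirected Graphs}\label{sec:algo}

\subsection{Preliminaries}

The graph has node set $V=[n]$ and $m$ edges. Parallel edges are allowed and isolated nodes are not, so $n\le2m$. A \emph{query} returns the degree of a node or one entry of its adjacency list. Lists are in arbitrary order. Answers are cached, so no run makes more than $O(m)$ queries. Arithmetic on reals and access to the random seed have unit cost.

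We first record a version of \texttt{Undirected-BiPPR} for many targets. A \emph{request} is a pair $(t,\delta)$ with $\delta>0$.

\begin{lemma}\label{lem:batch}
Given a source $s$, a nonempty list of requests, $\gamma\in(0,1]$ and $c\ge1$, let $H=\sum_{(t,\delta)}d_t/\delta$. We can answer all requests so that each answer, except with probability $2e^{-c/3}$, is within $\gamma\max\{\pi_s[t],\delta\}$ of $\pi_s[t]$. Apart from $O(1)$ per request, the expected cost is $O(\sqrt{cH/\alpha}/\gamma)$ queries or, with another parameter setting, $O(\sqrt{cH}/(\alpha\gamma))$ time.
\end{lemma}
\begin{proof}
We run the push of Andersen et al.~\cite{acl} once, leaving part of each residual in place. Start with $p=0$ and $r=e_s$. While some $v$ has $r[v]>\rmax d_v$, remove $z=r[v]-\rmax d_v/2$ from $r[v]$, add $\alpha z$ to $p[v]$, and send residual $(1-\alpha)z/d_v$ along each edge of $v$.

Each push lowers $\|r\|_1$ by at least $\alpha\rmax d_v/2$, so pushing takes $O(1/(\alpha\rmax))$ time. A pushed node keeps residual at least $\rmax d_v/2$, and $\|r\|_1\le1$. Hence the pushed nodes have total degree at most $2/\rmax$, and pushing takes $O(1/\rmax)$ queries.

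Pushes preserve $\pi_s=p+\sum_vr[v]\pi_v$. As in~\cite{lbg}, the symmetry $d_v\pi_v[t]=d_t\pi_t[v]$ then gives
\[ \pi_s[t]=p[t]+\EE_{v\sim\pi_t}\left[d_t\,r[v]/d_v\right], \]
where the variable inside the expectation lies in $[0,d_t\rmax]$. If $d_t\rmax\le\gamma\delta$, answer $p[t]$. Otherwise estimate the expectation from $w=\lceil c\,d_t\rmax/(\gamma^2\delta)\rceil$ walks started at $t$. The expectation is at most $\mu=\max\{\pi_s[t],\delta\}$, so by the Chernoff bound the error exceeds $\gamma\mu$ with probability at most $2\exp(-\gamma^2w\mu/(3d_t\rmax))\le2e^{-c/3}$.

Whenever walks are used, the number inside the ceiling is at least $1$. So there are at most $2c\rmax H/\gamma^2$ walks in all, each of expected cost $O(1/\alpha)$. Choose $\rmax=\gamma\sqrt{\alpha/(cH)}$ for the query bound and $\rmax=\gamma/\sqrt{cH}$ for the time bound.\qed
\end{proof}

\subsection{A Margin Property of the Min-Hash}

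Call $S_i[t]=\pi_s[t]/C_i[t]$ the \emph{score} of $t$. Let $S_i^*$ be the largest score in coordinate $i$, and define the \emph{margin} $g_i$ by writing the second largest as $(1-g_i)S_i^*$. Small clocks and small margins both make estimation expensive. The next lemma shows that a small clock cannot make a small margin likely.

\begin{lemma}\label{lem:margin}
For every node $t$ and all $x,y,\Lambda>0$:
\begin{enumerate}
\item $\PP[g_i\le y\mid C_i[t]=x]\le4y$.
\item $\PP[S_i^*<1/\Lambda]=e^{-\Lambda}$ and $\PP[S_i^*<1/\Lambda\mid C_i[t]=x]\le e^{x-\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{arrival times} $1/S_i[v]$ are independent exponentials with rates $\pi_s[v]$. For the first claim we may assume $y\le1/2$. Then $g_i\le y$ implies that the first two arrivals are within a factor $1+2y$.

Let $A<A'$ be the first two arrivals among nodes other than $t$, and let $\lambda$ be the total rate of these nodes. (If $\lambda=0$, then $g_i=1$.) Given $A$ and the node attaining it, $A'-A$ is exponential with rate at most $\lambda$. Thus
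\[ \PP[A'\le(1+2y)A]\le\EE[2y\lambda A]=2y. \]
The other possibility is that $A$ is within a factor $1+2y$ of the fixed number $x/\pi_s[t]$. The density of $\ln A$ is at most $1/e$, so this has probability at most $2\ln(1+2y)/e\le2y$.

For the second claim, the first arrival overall is $\mathrm{Exp}(1)$. Given $C_i[t]=x$, it can exceed $\Lambda$ only if $x>\Lambda\pi_s[t]$, and it then does so with probability $e^{-\Lambda(1-\pi_s[t])}\le e^{x-\Lambda}$.\qed
\end{proof}

\subsection{The \texttt{BiPPR-Hash} Algorithm}

The algorithm works in two phases:
\begin{itemize}
\item \textbf{Shortlisting}: A winner has either a very small clock or a fairly large PPR. Nodes of the first kind are read off the seed, and nodes of the second kind are found by walks from $s$.
\item \textbf{Refinement}: We estimate the shortlisted scores, giving each node a threshold proportional to its clock. Coordinates with a clear leader are retired, and the others are estimated again with half the error.
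\end{itemize}
Its parameters are
\[ \Lambda=\ln\frac4\epsilon,\qquad\theta=\frac1{\sqrt{\alpha nk}},\qquad J=\Bigl\lceil\log_2\frac{64}\epsilon\Bigr\rceil,\qquad c=3\ln\frac{8nJ}\epsilon. \]

\begin{algorithm}[ht]
\caption{\texttt{BiPPR-Hash}$(s,k,\epsilon)$}\label{alg}
\begin{algorithmic}[1]
\STATE Run $\lceil8\Lambda^2/\theta\rceil$ walks from $s$; let $f[t]$ be the fraction that end at $t$
\STATE $\cL=\{(i,t):C_i[t]\le\max\{\theta,2\Lambda f[t]\}\}$
\STATE Let $I$ be the set of coordinates occurring in $\cL$; set $\hat h_i=s$ for all $i\in[k]$
\FOR{$\gamma=2^{-2},2^{-3},\dots,2^{-J}$, as long as $I\ne\emptyset$}
\STATE Apply Lemma \ref{lem:batch} to the requests $(t,C_i[t]/\Lambda)$ with $(i,t)\in\cL$ and $i\in I$
\STATE Let $\hat S_i[t]$ be the answer for $(i,t)$ divided by $C_i[t]$
\FOR{$i\in I$}
\STATE Let $\hat h_i$ be a shortlisted node maximizing $\hat S_i$
\STATE Remove $i$ from $I$ if all its other estimates are below $(1-2\gamma)\hat S_i[\hat h_i]$
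\ENDFOR
\ENDFOR
\RETURN $\hat h_1,\dots,\hat h_k$
\end{algorithmic}
\end{algorithm}

The $nk$ clocks are never written out. The pairs with $C_i[t]\le\theta$ form a random set containing each pair independently, and we generate this set from the seed by geometric skips. By memorylessness, each remaining clock is $\theta$ plus an independent exponential. For a given $t$ we generate these in increasing order, from a part of the seed reserved for $t$, using exponential spacings and a lazily drawn permutation of the coordinates. Thus $\cL$ is listed in $\tO(1)$ time per element and per walk. Since $\theta$ depends only on $n$, $k$ and $\alpha$, all sources and all graphs on $V$ see the same clocks.

\subsection{Analyzing the Performance of \texttt{BiPPR-Hash}}

\noindent\textbf{Accuracy Analysis}: We begin by bounding the error in each coordinate.

\begin{theorem}\label{thm:acc}
For every graph, source $s$, coordinate $i$ and $\epsilon\in(0,1)$, Algorithm~\ref{alg} satisfies $\PP[\hat h_i\ne h_i(s)]\le\epsilon$.
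\end{theorem}
\begin{proof}
Let $t^*=h_i(s)$. Call $i$ \emph{good} if none of the following occurs:
\begin{enumerate}
\item[(a)] $S_i^*<1/\Lambda$;
\item[(b)] $S_i^*\ge1/\Lambda$ but $(i,t^*)\notin\cL$;
\item[(c)] some answer for coordinate $i$ violates the error bound of Lemma~\ref{lem:batch}.
\end{enumerate}
Event (a) has probability $\epsilon/4$. We bound the other two conditionally on all the clocks. Event (b) requires $\theta<C_i[t^*]\le\Lambda\pi_s[t^*]$ and $f[t^*]<\pi_s[t^*]/2$. Under the first condition at least $8\Lambda$ walks are expected to end at $t^*$, so the second has probability at most $e^{-\Lambda}=\epsilon/4$. Event (c) has probability at most $nJ\cdot2e^{-c/3}=\epsilon/4$.

Suppose $i$ is good. In the round with error $\gamma$, all its estimates satisfy
\[ |\hat S_i[t]-S_i[t]|\le\gamma\max\{S_i[t],1/\Lambda\}\le\gamma S_i^*. \]
Hence $\hat S_i[t^*]\ge\frac{1-\gamma}{1+\gamma}\hat S_i[\hat h_i]\ge(1-2\gamma)\hat S_i[\hat h_i]$, so $i$ is never retired with a wrong leader. If moreover $g_i>4\gamma$, then every shortlisted $t\ne t^*$ has
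\[ \hat S_i[t]<(1-3\gamma)S_i^*\le(1-2\gamma)\hat S_i[t^*], \]
and $i$ is retired in this round. A good coordinate can therefore be wrong only if $g_i\le4\cdot2^{-J}\le\epsilon/16$. By Lemma~\ref{lem:margin} this has probability at most $\epsilon/4$.\qed
\end{proof}

\noindent\textbf{Running Time Analysis}: We now show that the precise rounds are reached rarely enough to be affordable.

\begin{theorem}\label{thm:time}
On every undirected graph and for every source, Algorithm~\ref{alg} makes $\tO(\min\{m,\sqrt{kbm/\alpha}\})$ queries in expectation. With the second setting of Lemma~\ref{lem:batch}, it runs in expected time $\tO(k+\sqrt{kbm}/\alpha)$.
\end{theorem}

The cost of a round depends on a sum of reciprocals of clocks. These have infinite mean, and they are correlated with the set $I$. The following lemma handles both issues.

\begin{lemma}\label{lem:load}
Fix weights $u_t\ge0$ with $\sum_tu_t\le2m$. Let $I$ be the set of coordinates that enter the round with error $\gamma$, and let $M=\sum_{i\in I}\sum_{t\in V}u_t/C_i[t]$. Then
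\[ \EE\sqrt M=O\bigl(\gamma\sqrt{kbm(1+\ln nk)}\bigr). \]
\end{lemma}
\begin{proof}
Put $q=\min\{1,288\gamma\}$. We claim that
\begin{equation}\label{eq:active}
\PP[i\in I]\le q,\qquad\PP[i\in I\mid C_i[t]=x]\le q\quad\text{for all }t\text{ and }x\le1.
\end{equation}
This is trivial in the first round. A coordinate that enters a later round is not good, or has $g_i\le8\gamma$. By Lemma~\ref{lem:margin} and the bounds on (b) and (c), both probabilities are at most $32\gamma+(e+2)\epsilon/4$. Since $\epsilon<128\gamma$, this proves \eqref{eq:active}. The same inequality gives $1/q\le1/\epsilon$, so
\[ \PP[I\ne\emptyset]\le\min\{1,kq\}\le qb. \]

Let $\tau=1/(nk)$ and write $M=M'+M''$, where $M'$ collects the terms whose clock is at least $\tau$. The density of a clock is at most $1$. Treating clocks in $[\tau,1]$ and clocks above $1$ separately, \eqref{eq:active} gives $\EE M'\le2mkq(1+\ln nk)$. By the Cauchy--Schwarz inequality,
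\[ \EE\sqrt{M'}\le\sqrt{\PP[I\ne\emptyset]\,\EE M'}\le q\sqrt{2kbm(1+\ln nk)}. \]
For the remaining terms we take square roots one at a time:
\[ \EE\sqrt{M''}\le kq\sum_t\sqrt{u_t}\int_0^\tau\frac{dx}{\sqrt x}\le2kq\sqrt{2mn\tau}=2q\sqrt{2km}. \]
The lemma follows from $\sqrt M\le\sqrt{M'}+\sqrt{M''}$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:time}]
The initial walks have expected cost $\tO(\sqrt{kn/\alpha}+1/\alpha)$. They are independent of the clocks, so
\[ \EE|\cL|\le kn\theta+2\Lambda k=\sqrt{kn/\alpha}+2\Lambda k. \]
In each round $H\le\Lambda M$, with $u_t=d_t$. When we combine Lemmas~\ref{lem:batch} and~\ref{lem:load}, the factors of $\gamma$ cancel. Apart from $O(|\cL|)$, a round thus costs $\tO(\sqrt{kbm/\alpha})$ queries, or $\tO(\sqrt{kbm}/\alpha)$ time, in expectation. There are fewer than $J$ rounds, which proves the time bound.

The query count is $\tO(\sqrt{kbm/\alpha}+k+1/\alpha)$. If $k/\alpha\le m$, the first term dominates. Otherwise the bound $O(m)$ from caching is the one claimed.\qed
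\end{proof}

Taking $k=1$ and $\epsilon=1/n$ gives the following.

\begin{corollary}
On any undirected graph, the min-hash of any PPR vector can be found exactly, with probability at least $1-1/n$, using $\tO(\sqrt{m/\alpha})$ expected queries.
\end{corollary}

\section{Extension to Directed Graphs}\label{sec:dir}

Now let the graph be directed, with all out-degrees positive, and allow queries to both in- and out-lists. Reversibility was used only in Lemma~\ref{lem:batch}, to bound the difficulty of a target by its degree. But Lemma~\ref{lem:load} accepts any weights of total $O(m)$, and such weights are exactly what an average-case analysis provides.

\begin{theorem}\label{thm:dir}
On every directed graph and for every source, the guarantee of Theorem~\ref{thm:acc} can be achieved in expected time $\tO(k+\sqrt{kbm}/\alpha)$.
\end{theorem}
\begin{proof}
We replace Lemma~\ref{lem:batch} by a batched form of \texttt{Bidirectional-PPR}~\cite{bippr}. Given $t$ and $\rho>0$, the reverse push of~\cite{abchmt} starts from $p^t=0$ and $r^t=e_t$, and pushes nodes with $r^t[v]>\rho$ until none is left. Both vectors stay nonnegative, and for every node $v$,
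\[ \pi_v[t]=p^t[v]+\sum_z\pi_v[z]\,r^t[z]. \]
A push at $v$ costs $1+d^{\rm in}_v$ units of work and adds more than $\alpha\rho$ to $p^t[v]\le\pi_v[t]$. The total work is thus at most $u_t/(\alpha\rho)$, where
\[ u_t=\sum_v(1+d_v^{\rm in})\pi_v[t],\qquad\sum_tu_t=n+m\le2m. \]

Given a list of requests, put $H=\sum_{(t,\delta)}u_t/\delta$. We do not know $H$, so we try $w=1,2,4,\dots$. In each attempt we run a reverse push for every request with $\rho=w\gamma^2\delta/c$, and abort if the total work exceeds $w/\alpha$. Requests with $\rho\ge1$ need no push, and are skipped by sorting the list once. The work needed is at most $cH/(\alpha w\gamma^2)$, so we succeed as soon as $w\ge\sqrt{cH}/\gamma$, if not earlier.

We then run $w$ fresh walks from $s$. Each request is answered by $p^t[s]$ plus the mean of $r^t$ over the endpoints, computed by scanning the support of $r^t$. The samples lie in $[0,\rho]$ and $w=c\rho/(\gamma^2\delta)$, so the error bound of Lemma~\ref{lem:batch} holds. The expected time is $O((1+\sqrt{cH}/\gamma)/\alpha)$, plus $\tO(1)$ per request.

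The analysis in Section~\ref{sec:algo} did not use independence between answers. It therefore applies as before, with these weights $u_t$ in Lemma~\ref{lem:load}.\qed
\end{proof}

\section{Lower Bound}\label{sec:lb}

A \emph{sampling rule} is a function $h(P,\omega)$ of a distribution $P$ and a seed $\omega$, such that $h(P,\omega)\sim P$ when $\omega$ is random. The min-hash is one example.

\begin{theorem}\label{thm:lb}
Let $\alpha\le1/2$, $\epsilon\le1/2000$ and $m\ge48/\alpha$, and fix any sampling rule $h$. Suppose an algorithm is given independent seeds $\omega_1,\dots,\omega_k$ and, on all undirected graphs with at most $m$ edges, computes each $h(\pi_s,\omega_i)$ with error probability at most $\epsilon$. Then its worst-case expected number of queries is $\Omega(\min\{m,\sqrt{kbm/\alpha}\})$. If it need only be correct on simple graphs, the bound is $\Omega(\min\{m,\sqrt{km/\alpha}\})$.
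\end{theorem}

Our graphs are built from \emph{stars}, each consisting of a center and its pendant leaves. Edges between centers are called \emph{links}. Suppose a fraction $\rho$ of the edges at a center are links. A walk from that center crosses a link before stopping with probability $\phi$, where $\phi=(1-\alpha)\rho+(1-\alpha)^2(1-\rho)\phi$. For $\alpha\le1/2$ this gives
\begin{equation}\label{eq:phi}
\frac{\rho}{2(2\alpha+\rho)}\le\phi\le\frac\rho\alpha.
\end{equation}
We also need a fact about sampling without replacement.

\begin{lemma}\label{lem:urn}
Let $\beta\ge1$ be an integer, $a=\beta^2-\beta$ and $B=2a+\beta$. Consider two urns of $B$ balls, with color counts $(a+\beta,a)$ and $(a,a+\beta)$. The laws of their first $\ell$ draws are within total variation distance $\sqrt{12\ell/B}$.
\end{lemma}
\begin{proof}
The claim is trivial for $\beta=1$. For $\beta\ge2$ we have $a\ge\beta^2/2$ and $a\ge B/3$, so it is also trivial for $\ell>a/2$. Otherwise, after any common history the counts are $(u+\beta,v)$ and $(u,v+\beta)$ with $u,v\ge a/2$. The KL divergence between the next draws is at most their $\chi^2$ divergence, which is $\beta^2/(u(v+\beta))\le4\beta^2/a^2\le24/B$. Apply the chain rule and Pinsker's inequality.\qed
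\end{proof}

\begin{proof}[of Theorem \ref{thm:lb}]
Fix integers $R\ge1$ and $1\le\beta\le\min\{k,1/(2000\epsilon)\}$. Let $a$ and $B$ be as in Lemma~\ref{lem:urn}, and put
\[ T=\lceil2/\alpha\rceil,\qquad N=R\lceil k/\beta\rceil,\qquad D=RBT,\qquad D'=NBT. \]

\emph{The graph.} The centers are two sources $s,\bar s$ and $2N$ hubs $(j,0),(j,1)$ for $j\in[N]$. Draw $x\in\{0,1\}^N$ uniformly. The \emph{high} hub $(j,x_j)$ has $a+\beta$ links to $s$ and $a$ links to $\bar s$. The \emph{low} hub $(j,1-x_j)$ has these numbers reversed. Add leaves so that hubs have degree $D$ and sources have degree $D'$. Neither the degrees nor the leaves depend on $x$. The graph has at most $4ND\le48R^2k\beta/\alpha$ edges, and it is simple when $\beta=1$.

Order every adjacency list independently at random. We may then assume that the algorithm reads each list from left to right. Let $Q$ be its expected number of queries.

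\emph{The effect of one bit.} By symmetry, $\pi_s$ gives the same mass $\mu_+$ to every high star and the same mass $\mu_-$ to every low star, for all $x$. Give $s$ and the high hubs sign $+1$, and the other centers sign $-1$. Crossing a link multiplies the expected sign by $\beta/B\ge1/(2\beta)$, independently of when the walk stops. Hence
\[ N(\mu_+-\mu_-)=\sum_{\ell\text{ odd}}\PP[\text{the walk crosses exactly $\ell$ links}]\,(\beta/B)^\ell. \]
By \eqref{eq:phi}, $\phi\ge1/14$ at a source and $\phi\le1/2$ at a hub. The term $\ell=1$ alone gives $\mu_+-\mu_-\ge p$, where $p=1/(60\beta N)$.

\emph{Many bits matter.} Fix $j$ and the other bits $x_{-j}$, and let $\pi^0,\pi^1$ be the PPR vectors for $x_j=0,1$. The event that $h(\pi^0,\omega_i)$ lies in the star of $(j,0)$ while $h(\pi^1,\omega_i)$ does not has probability at least $\mu_+-\mu_-$. Using an auxiliary coin, shrink it to an event $F_{ij}$ of probability exactly $p$ given $x_{-j}$. Let $F_j=\bigcup_iF_{ij}$. This event does not depend on $x_j$. Since the seeds are independent and $kp\le1$, we have $\PP[F_j]\ge kp/2$.

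Let $Y$ count the pairs $(i,j)$ for which $x_j=0$ and $F_{ij}$ occurs. Given $x$, each $i$ contributes at most one pair, since the stars are disjoint. So $Y$ is conditionally binomial with mean at most $\kappa=kNp=k/(60\beta)$. As $\kappa\ge1/60$, we get $\EE Y^2\le\kappa+\kappa^2\le61\kappa^2$.

\emph{Each bit is expensive.} Let $\zeta=10^{-3}$. The \emph{window} of a list of length $L$ is its first $\lfloor\zeta L\rfloor$ entries. Only four lists depend on $x_j$: those of $s$, $\bar s$, $(j,0)$ and $(j,1)$. Each has $B$ entries that are links of pair $j$, and the law of their positions does not depend on $x_j$. In expectation at most $\zeta B$ of them fall in the window, and their values are draws from the urns of Lemma~\ref{lem:urn}. By concavity, the joint laws of the four windows for $x_j=0$ and $x_j=1$ are within distance $4\sqrt{12\zeta}<1/2$.

Define three events:
\begin{itemize}
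\item $\mathrm{Err}_j$: for some $i$, exactly one of the $i$th output and the correct $i$th answer lies in the star of $(j,0)$;
\item $\mathrm{Hub}_j$: the algorithm reads past the window of a hub of pair $j$;
\item $\mathrm{Src}$: the algorithm reads past the window of a source.
\end{itemize}
Condition on $x_{-j}$, the seeds and all coins, and suppose $F_j$ occurs. Couple the inputs for $x_j=0,1$ so that all other lists agree, and the four windows agree with probability at least $1/2$. If they agree and the run with $x_j=0$ stays inside them, then the two runs have the same output, and $\mathrm{Err}_j$ occurs in one of them. Thus, under this conditioning,
\[ \PP[\mathrm{Err}_j\mid x_j=0]+\PP[\mathrm{Err}_j\mid x_j=1]+\PP[\mathrm{Hub}_j\cup\mathrm{Src}\mid x_j=0]\ge\tfrac12. \]
Halving and removing the conditioning gives
\[ \PP[\mathrm{Err}_j]+\PP[\mathrm{Hub}_j]+\PP[F_j,\ x_j=0,\ \mathrm{Src}]\ge\PP[F_j]/4\ge kp/8. \]

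Now sum over $j$. A wrong coordinate causes at most two events $\mathrm{Err}_j$. Each event $\mathrm{Hub}_j$ takes more than $\zeta D$ queries to its own lists. The last terms sum to at most $\EE[Y\mathbf1_{\rm Src}]$, and $\PP[\mathrm{Src}]\le Q/(\zeta D')$. By the Cauchy--Schwarz inequality,
\[ 2\epsilon k+\frac Q{\zeta D}+\kappa\sqrt{\frac{61Q}{\zeta D'}}\ge\frac\kappa8. \]
Our choice of $\beta$ ensures $2\epsilon k\le\kappa/16$. Therefore
\[ Q=\Omega(\min\{\kappa D,D'\})=\Omega(Rk\beta/\alpha). \]

\emph{Parameters.} Take $\beta$ as large as allowed, so that $\beta=\Theta(b)$; for simple graphs take $\beta=1$. If $48k\beta/\alpha\le m$, then $R=\lfloor\sqrt{\alpha m/(48k\beta)}\rfloor$ gives $Q=\Omega(\sqrt{k\beta m/\alpha})$. Otherwise decrease first $\beta$ and then $k$, one unit at a time, until that inequality holds; discarded coordinates are ignored. Each step at most halves $k\beta$, so we end with $k\beta/\alpha=\Theta(m)$, and $R=1$ gives $Q=\Omega(m)$.\qed
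\end{proof}

A sampling rule cannot depend on how the graph is stored. One might hope that a sampler which does, and which is consistent only among the sources of one stored graph, would be cheaper. For a single sample it is not.

\begin{theorem}\label{thm:lb2}
Let $\eta=10^{-4}$ and $\alpha\le1/2$, and let $\alpha m$ exceed a large constant. Consider an algorithm on simple graphs with at most $m$ edges, whose output on source $s$ is within total variation distance $\eta$ of $\pi_s$. Suppose that for any two sources of one stored graph, with PPR vectors at distance $\Delta$, runs sharing a seed agree with probability at least $(1-\Delta)/2-\eta$. Then its worst-case expected number of queries $Q$ is $\Omega(\sqrt{m/\alpha})$.
\end{theorem}
\begin{proof}
Take sources $s_i,\bar s_i$ and hubs $(j,0),(j,1)$, for $i,j\in[N]$. For independent uniform bits $x_{ij}$, link $s_i$ to $(j,x_{ij})$ and $\bar s_i$ to $(j,1-x_{ij})$. Pad all centers with leaves to degree $D=N\lceil25/\alpha\rceil$, and order the lists at random. Each bit $x_{ij}$ affects four list entries, whose positions are independent of the bits. Choose $N=\Theta(\sqrt{\alpha m})$ with $N\ge10^4$ and $4ND\le m$, so that $D=\Theta(\sqrt{m/\alpha})$. By \eqref{eq:phi}, all centers have the same $\phi\in[1/106,1/25]$.

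Stop every run after $q=Q/\eta$ queries, which changes its output with probability at most $\eta$. We may assume $q<D/4$. Pick $i',i$ independently and uniformly, and run the algorithm first on $s_{i'}$ and then on $s_i$. In expectation these sources share at least half their hubs. Walks crossing exactly one link then show that $\EE[1-\Delta]\ge\phi(1-\phi)/2$. So the outputs agree with probability at least $0.24\phi-3\eta$.

We bound this probability from above according to where the common output lies.
\begin{enumerate}
\item It lies in the star of $s_i$. The first output is independent of $i$, so this has probability at most $1/N$.
\item It lies neither there nor in a star linked to $s_i$. Such nodes have mass at most $\phi^2$ under $\pi_{s_i}$, so the second run outputs one with probability at most $\phi^2+2\eta$.
\item It lies in the star of $(j,x_{ij})$, and the second run read no entry of $x_{ij}$. Given that run's view, the bit is uniform. The second run is thus equally likely to output a node in the unlinked star of an unread pair, so the bound $\phi^2+2\eta$ applies again.
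\item It lies in the star of $(j,x_{ij})$, and the second run read an entry of $x_{ij}$. Here $j$ is determined by the first run. That run reads at most $qN/(D-q)$ links in expectation and is independent of $i$, so it reads an entry of $x_{ij}$ with probability at most $q/(D-q)$. If it does not, each query of the second run is the first to find one with probability at most $1/(D-2q)$. The total is at most $4q/D$.
\end{enumerate}
Hence $4q/D\ge0.24\phi-2\phi^2-7\eta-1/N\ge0.16/106-8\cdot10^{-4}>0$, and $Q=\Omega(D)$.\qed
\end{proof}

\section{Conclusion}

The min-hash of a PPR vector depends on all of its entries, yet it can be found exactly for about the price of estimating one significant entry. On undirected multigraphs our query bounds for sketches are tight in $m$, $\alpha$, $k$ and $\epsilon$, up to logarithmic factors. For constant $\alpha$ they are also tight on directed multigraphs, which include the undirected ones.

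We have not shown that the factor $b$ is necessary on simple graphs, nor determined the dependence on $\alpha$ for directed graphs. Our undirected time bound also exceeds the query bound by a factor $1/\sqrt\alpha$. This gap comes from the push in Lemma~\ref{lem:batch}, and the faster local solvers of~\cite{cwy,lxyz} are the natural tools for closing it.

\begin{thebibliography}{99}
\bibitem{abchmt} R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, S.-H. Teng. Local computation of PageRank contributions. WAW 2007.
\bibitem{acl} R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.
\bibitem{as} O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.
\bibitem{bavarian} M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, M. Sudan. Optimality of correlated sampling strategies. Theory of Computing 16, 2020.
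\bibitem{bj} C. Bertram, M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843.
\bibitem{bjtwy} C. Bertram, M. V. Jensen, M. Thorup, H. Wang, S. Yan. Estimating random-walk probabilities in directed graphs. arXiv:2504.16481.
\bibitem{broder} A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
\bibitem{cg} Y. Chen, Z. Ghahramani. Scalable discrete sampling as a multi-armed bandit problem. ICML 2016.
\bibitem{cwy} G. Cui, Z. Wei, M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
\bibitem{lxyz} R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959.
\bibitem{lbg} P. Lofgren, S. Banerjee, A. Goel. Bidirectional PageRank estimation: From average-case to worst-case. WAW 2015. arXiv:1507.08705.
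\bibitem{bippr} P. Lofgren, S. Banerjee, A. Goel. Personalized PageRank estimation and search: A bidirectional approach. WSDM 2016.
\bibitem{mmt} M. Manasse, F. McSherry, K. Talwar. Consistent weighted sampling. Microsoft Research technical report, 2010.
\bibitem{mj} R. Moulton, Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. ICDM 2018.
\bibitem{mle} S. Mussmann, D. Levy, S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. UAI 2017.
\bibitem{page} L. Page, S. Brin, R. Motwani, T. Winograd. The PageRank citation ranking: Bringing order to the web. Stanford technical report, 1999.
\bibitem{instant} \c{S}. Post\u{a}varu et al. InstantEmbedding: Efficient local node representations. Preprint, 2020.
\bibitem{sarlos} T. Sarl\'os, A. Bencz\'ur, K. Csalog\'any, D. Fogaras, B. R\'acz. To randomize or not to randomize: Space optimal summaries for hyperlink analysis. WWW 2006.
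\bibitem{nodesketch} D. Yang, P. Rosso, B. Li, P. Cudr\'e-Mauroux. NodeSketch: Highly-efficient graph embeddings via recursive sketching. KDD 2019.
\end{thebibliography}
\end{document}
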